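# The Price of a Non-Orthogonal Projection: Optimal Complexity on Affine-Transversal Hilbert Submanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Song, Xue, Yuan and Yue minimize a functional over the intersection of a Hilbert submanifold with an affine subspace $Bx=c$. They use a non-orthogonal tangent projection $P_x$ and change the metric so that no tangent-space Riesz problem has to be solved. We determine how efficient their operators can be made. Suppose that $\|B\|=1$, that $\|P_x\|\le K$, and that $BP_xB^*$ is coercive with constant $C$. We prove that the induced projection onto the tangent space of the intersection has norm at most
$$\kappa=1+\frac{K^2-1}{2C},$$
and that this value is attained. The best worst-case convergence factor for computing the Riemannian gradient is exactly $(\kappa-1)/(\kappa+1)$. If the lifted objectives have Hessians bounded by $\beta$ and $\rho$-Lipschitz, and the initial gap is at most $\Delta$, then for small $\varepsilon$ the dimension-free query complexity of finding an $\varepsilon$-stationary point is
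$$\Theta\big(\kappa\,\Delta\min\{\beta\varepsilon^{-2},\ \beta^{1/2}\rho^{1/4}\varepsilon^{-7/4}\}\big).$$
These lower bounds use infinitely many linear constraints. They hold for all randomized algorithms, even with exact solves for $BP_xB^*$ and an exact feasible retraction. For $\kappa\ge2$ and $\rho=\infty$, a six-dimensional example forces every monotone line search along the projection-induced gradient to pay $\kappa^2$ in place of $\kappa$.

**Keywords:** affine-transversal submanifolds, oblique projections, projection-induced Riemannian metric, oracle complexity, lower bounds

**AMS subject classifications:** 65K10, 90C60, 90C48, 58B20, 68Q17.

## 1 Introduction

### 1.1 Model

Let $\mathcal M$ be an embedded submanifold of a real Hilbert space $\mathcal E$, and let $B$ be a bounded linear map onto a Hilbert space $\mathcal Y$. Song, Xue, Yuan and Yue [1] study
$$\min\ J(x)\quad\text{s.t.}\quad x\in\mathcal M^B:=\mathcal M\cap\{Bx=c\}.\tag{1.1}$$
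From a bounded projection $P_x$ onto $T_x\mathcal M$, not necessarily orthogonal, they form
$$L_x=BP_xB^*,\qquad P_x^B=P_x-P_xB^*L_x^{-1}BP_x,\qquad A_x=P_x^B(P_x^B)^*.\tag{1.2}$$
The operator $P_x^B$ projects onto $T_x\mathcal M^B=T_x\mathcal M\cap\ker B$.

Write $J^B$ for the restriction of $J$ to $\mathcal M^B$. Its Riemannian gradient in the ambient metric is $\operatorname{grad}J^B(x)=\Pi_x\operatorname{grad}J(x)$, where $\Pi_x$ is the *orthogonal* projection onto $T_x\mathcal M^B$. Evaluating $\Pi_x$ is the tangent-space Riesz problem. The algorithms of [1] avoid it by using the projection-induced gradient $G_x=A_x\operatorname{grad}J(x)$.

### 1.2 Applications

Non-orthogonal projections appear when a pointwise constraint is imposed in a Sobolev space. For inextensible rods, the projection used in [2] acts pointwise and is not orthogonal in $H^1$. The available bound on its norm grows with the $H^1$ norm of the tangent field. Moreover, $L_x$ becomes singular for a taut rod [1]. Both the size of $P_x$ and the coercivity of $L_x$ are therefore parameters of practical concern.

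### 1.3 Related Works

The convergence theorems in [1] are asymptotic. Their proofs use the bound $\|P_x^B\|\le K_B:=K+K^2/C$, and the decrease estimate for the line search leads to an iteration count proportional to $K_B^4\varepsilon^{-2}$. The standard Riemannian complexity bounds [3, 4] treat the Riemannian gradient as given.

Without constraints, the optimal rates are $\varepsilon^{-2}$ for Lipschitz gradients [5] and $\varepsilon^{-7/4}$ when the Hessian is also Lipschitz. For the latter, the upper bound without logarithms is due to Li and Lin [6]. Zhou [7] proved the deterministic lower bound, and Zhang et al. [8] proved the randomized one.

With linear constraints, Sun and Hong [9] and Liu, Lin and Xu [10] show that linear-span methods using products with the constraint matrix lose its condition number. Exact projection onto the feasible set is excluded there. Hamaguchi, Marumo and Takeda [11] allow exact metric projections and obtain lower bounds for nonlinear convex sets. Dereziński, Epperly and Meyer [12] determine the randomized matrix–vector complexity of linear systems up to a constant factor. None of these works treats an exact but oblique projection.

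Our proofs use several known ideas.

- The underlying quadratic is Nesterov's tridiagonal chain [13].
- Nonlinearities acting on blocks of a chain occur in [7]. Positive forcing and a fixed disclosure schedule occur in [8].
- Conditioning on Haar matrices is used in [5, 12]. Lemma 4.1 applies it to a linear analogue of pointer chasing [14].
- The upper bound combines Chebyshev preconditioning, as in [15], with a regularized Krylov trust-region step in the spirit of [16].

### 1.4 Motivation

The construction in [1] removes the Riesz problem from each iteration. We ask whether its cost can also be removed from the total work.

The known hard instances do not answer this question. Those in [9, 10] use consensus constraints along a path, so information travels slowly under products with the constraint matrix. A projection onto the consensus subspace crosses the whole path in one application. We need a feasible set that admits an exact *local* projection although its orthogonal projection is nonlocal. The operator $L_x^{-1}$, which [1] also provides, must be local as well.

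### 1.5 Roadmap

First, we replace $K_B$ by the sharp constant $\kappa$ (Theorem 3.1 and Proposition 3.1). Note that $\kappa=1$ for orthogonal projections, however small $C$ is, whereas $\kappa\asymp K^2/C$ for $K\ge2$.

Second, we place a random difference operator inside the extremal example. For $K>1$, the optimal worst-case relative error in the Riemannian gradient after $k$ queries then lies between $\frac12q^{k+1}$ and $2q^k$, where $q=(\kappa-1)/(\kappa+1)$ (Theorem 4.1).

Third, we show that this cost cannot be shared between iterations. Under Assumptions 2.1 and 2.2 and for small $\varepsilon$, the dimension-free complexity of (1.1) is $\kappa$ times the unconstrained complexity, up to absolute constants (Theorems 5.1 and 6.1). It is attained by solving every Riesz problem afresh to constant accuracy. For $\kappa\ge2$ and without a Lipschitz condition on the Hessian, the line search of [1] has worst-case factor $\kappa^2$ (Theorem 6.2).

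Finally, we consider objectives that are linear near the initial sublevel set, so that the difficulty comes from the curvature of $\mathcal M$. For $K\ge2$, $C<(K+1)/2$, and sufficiently small gap and tolerance, the optimal dependence on the two parameters is $K^3/C^2$ (Theorem 7.1).

### 1.6 Organization

Section 2 fixes the assumptions and the oracle. Section 3 treats the norm of $P_x^B$, and Section 4 the Riesz problem. Section 5 proves the main lower bound. Section 6 gives the matching method and analyzes the line search. Section 7 treats curvature.

### 1.7 Remark

The lower bounds for general algorithms use an infinite-dimensional $\mathcal Y$. We do not claim them for a fixed finite number of linear constraints, or for the rod model in particular. The sharpness of $\kappa$ and the line-search example need only one linear constraint.

## 2 Preliminaries

**Instances.** An instance consists of the data in (1.1), projections $P_x$, global retractions $R_x$ on $\mathcal M$, and a starting point $x^0\in\mathcal M^B$. We impose the standing hypotheses of [1]:

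- $\mathcal M$, each $R_x$, and $J$ are $C^2$, and $x\mapsto P_x$ is continuous.
- $J$ is coercive and bounded below.
- On bounded sets, $\operatorname{grad}J$, $\operatorname{Hess}J$ and $P_x$ are bounded, $L_x$ is uniformly coercive, and $DR_x,D^2R_x$ are uniformly bounded on a ball about the origin.

All instances constructed below satisfy these hypotheses. Rescaling $B$ and $c$, we assume $\|B\|=1$. We set $X=\{x\in\mathcal M^B:J(x)\le J(x^0)\}$ and call $J(x^0)-\inf_{\mathcal M^B}J$ the *gap*. A point $x\in\mathcal M^B$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}J^B(x)\|\le\varepsilon$.

**Retractions and derivatives.** The feasible retraction of [1] is $R_x^B(v)=R_x(v-P_xB^*\delta_x(v))$, where $\delta_x(v)$ is the small correction that makes $BR_x^B(v)=c$. The lifted objective is $J_x^B=J\circ R_x^B$. By [1, Theorem 4.1], its Hessian at $0$ is the compression of $\operatorname{Hess}J(x)+\pi_x$ to $T_x\mathcal M^B$, where
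$$(\pi_xh,h')=\big(\operatorname{grad}J(x),\,(I-P_xB^*L_x^{-1}B)D^2R_x(0)[P_xh,P_xh']\big).$$
The proof of [1, Proposition 6.1] gives
$$\Pi_x\le A_x\le\|P_x^B\|^2\,\Pi_x.\tag{2.1}$$

**Assumption 2.1** (Geometry). *For $x\in X$ and $\delta\in\mathcal Y$, we have $\|P_x\|\le K$ and $(L_x\delta,\delta)\ge C\|\delta\|^2$, where $C>0$.*

**Assumption 2.2** (Lifted objectives). *There are $\beta>0$ and $\rho,r_0\in(0,\infty]$ such that, for $x\in X$, the map $R_x^B$ is $C^2$ on $\{\|v\|<r_0\}$, and on this ball*
$$\|\operatorname{Hess}J_x^B(v)\|\le\beta,\qquad\|\operatorname{Hess}J_x^B(v)-\operatorname{Hess}J_x^B(0)\|\le\rho\|v\|,$$
$$\|\operatorname{grad}J^B(R_x^B(v))\|\le2\|\operatorname{grad}J_x^B(v)\|.$$

The second condition is void for $\rho=\infty$. In that case every instance satisfies the assumption with suitable constants, by Lemma 7.1. Throughout,
$$\omega=\sqrt{K^2-1},\qquad\kappa=1+\frac{\omega^2}{2C},\qquad\mu=\min\{\beta,\sqrt{\rho\varepsilon}\}.$$

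**Oracle.** An algorithm knows $\mathcal E,\mathcal Y,B,c,x^0$ and the constants. A *query* is a triple $(x,h,\delta)\in\mathcal E\times\mathcal E\times\mathcal Y$. The answer contains $J(x)$, $\operatorname{grad}J(x)$ and $\operatorname{Hess}J(x)h$, and states whether $x\in\mathcal M^B$. If so, it also contains
$$P_xh,\quad P_x^*h,\quad L_x^{-1}\delta,\quad(L_x^{-1})^*\delta,\quad P_x^Bh,\quad(P_x^B)^*h,\quad A_xh,\quad\pi_xh,$$
together with $R_x(h)$ and $R_x^B(h)$ when these are defined. Queries and the output may be arbitrary measurable functions of the previous answers and a random seed. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 3 The Sharp Norm of $P_x^B$

We first bound $P_x^B$ and then construct a family of extremal examples. All later lower bounds are built on this family.

### 3.1 Upper Bound

**Theorem 3.1.** *Under Assumption 2.1, we have $K\ge1$ and $C\le(K+1)/2$. For every $x\in X$,*
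$$\|P_x^B\|\le\kappa,\qquad\|P_xB^*L_x^{-1}\|\le\sqrt{2\kappa/C}.$$

*Proof.* We omit the subscript $x$. Coercivity gives $P\ne0$, so $K\ge1$. Let $S$ be the orthogonal projection onto $T_x\mathcal M$, and put $Z=P(I-S)$. Then $P=S+Z$ and $PP^*=S+ZZ^*$. Since $Z$ maps into $T_x\mathcal M$, it follows that $\|Z\|\le\omega$.

For $\delta\ne0$, put $b=B^*\delta$ and $\lambda=(Pb,Sb)=(L\delta,\delta)$. Then $\lambda>0$ and $\lambda\ge C\|b\|^2$. Expanding $\|Pb-Sb\|^2\le\omega^2(\|b\|^2-\|Sb\|^2)$ gives
$$\|Pb\|^2+K^2\|Sb\|^2\le2\lambda+\omega^2\|b\|^2\le2\kappa\lambda.\tag{3.1}$$
Since $\lambda\le\|L\delta\|^2/C$, the second norm bound follows. The arithmetic–geometric mean inequality in (3.1) also gives
$$(Pb,Sb)\ge\frac K\kappa\,\|Pb\|\,\|Sb\|.\tag{3.2}$$
Hence $\kappa\ge K$, which for $K>1$ means $C\le(K+1)/2$. For $K=1$, use $C\le\|L\|\le1$.

Now take $h\in\mathcal E$, and put $t=P^Bh$, $\delta=L^{-1}BPh$ and $b=B^*\delta$. Then $Ph=t+Pb$. If $\delta=0$, we have $\|t\|\le K\|h\|\le\kappa\|h\|$. Otherwise, note that $(t,Sb)=(Bt,\delta)=0$. Bessel's inequality and (3.2) yield
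$$(t,Pb)^2\le(1-K^2/\kappa^2)\|t\|^2\|Pb\|^2.$$
Therefore
$$K^2\|h\|^2\ge\|t+Pb\|^2\ge\|t\|^2-\frac{(t,Pb)^2}{\|Pb\|^2}\ge\frac{K^2}{\kappa^2}\|t\|^2.\qquad\square$$

We call $(K,C)$ *admissible* if $K\ge1$ and $0<C\le(K+1)/2$.

### 3.2 An Extremal Family

For an admissible pair, define
$$\eta=\frac{\omega}{2C},\qquad\nu=\frac{\sqrt{K^2-(2C-1)^2}}{2C},\qquad\theta=\sqrt{C/\kappa}.$$
Direct calculation gives
$$1+\omega\eta=\kappa,\quad1+\nu^2=\frac{\kappa+1}{2C},\quad\theta^2(1+\nu^2+\eta^2)=1,\quad\omega^2(1+\nu^2)=\kappa^2-1.\tag{3.3}$$
Let $D:\mathcal U\to\mathcal Y$ be any operator of norm one between Hilbert spaces. On $\mathcal E=\mathcal U\times\mathcal Y^3$, set
$$P(u,v,w,z)=(u,\ \omega Du,\ w+\omega z,\ 0),\qquad B(u,v,w,z)=\theta(-\nu v+w+\eta z).\tag{3.4}$$
Take $\mathcal M=\operatorname{Ran}P$, $P_x=P$, $R_x(h)=x+h$ and $c=0$.

**Proposition 3.1.** *These data satisfy $\|P\|\le K$, $BB^*=I$ and $L_x=CI$. With $Wu:=(u,\omega Du,\nu\omega Du,0)$, we have*
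$$\mathcal M^B=\operatorname{Ran}W,\qquad P^B(u,v,w,z)=Wu,\qquad W^*W=I+(\kappa^2-1)D^*D.$$
*In particular, $\|P^B\|=\kappa$. Moreover, $A_x=WW^*$, $R_x^B(h)=x+h$ and $\pi_x=0$.*

*Proof.* We have $P^2=P$ and $\|P(u,v,w,z)\|^2\le K^2(\|u\|^2+\|w\|^2+\|z\|^2)$. By (3.3), $BB^*=I$ and $PB^*\delta=(0,0,\theta\kappa\delta,0)$. Hence $L_x=\theta^2\kappa I=CI$, and
$$PB^*L_x^{-1}BP(u,v,w,z)=(0,\ 0,\ w+\omega z-\nu\omega Du,\ 0).$$
Subtracting this from $P(u,v,w,z)$ gives $Wu$. The formula for $W^*W$ is the last identity in (3.3). The remaining assertions follow from the definitions. $\square$

Thus solves with $L_x$ reveal nothing about $D$.

## 4 Computing the Riemannian Gradient

We now choose $D$ so that each query advances an algorithm by at most one site along a chain.

### 4.1 A Random Difference Operator

Let $\mathcal U=\mathcal Y=\ell^2(\mathbb Z;\mathbb R^m)$. Let $O_1,\dots,O_n$ be independent Haar orthogonal matrices, and put $O_i=I$ for all other $i$. Define
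$$(Du)_i=\tfrac12(u_i-O_iu_{i-1}).\tag{4.1}$$
Fix a known unit vector $e_0\in\mathbb R^m$, and define $e_i$ for $i\in\mathbb Z$ by $e_i=O_ie_{i-1}$. Let $\mathbf e_i\in\mathcal U$ have entry $e_i$ at site $i$ and zero elsewhere. Then
$$D\mathbf e_i=\tfrac12(\mathbf e_i-\mathbf e_{i+1}),\qquad D^*\mathbf e_i=\tfrac12(\mathbf e_i-\mathbf e_{i-1}),\qquad\|D\|=1.$$
For $s>1$, put $H_s=I+(s^2-1)D^*D$ and $q_s=(s-1)/(s+1)$. Substitution verifies that
$$H_s^{-1}\mathbf e_i=\frac1s\sum_{j\in\mathbb Z}q_s^{|i-j|}\mathbf e_j.\tag{4.2}$$
Let $\Sigma_t$ be the orthogonal projection onto the closed span of $\{\mathbf e_i:i>t\}$.

A *procedure* accesses $D$ through a fixed sequence of steps. A *backward step* applies $D^*$ to one vector. A *round* applies $D$ simultaneously to several vectors. The arguments of a step may depend on all earlier steps and on a random seed.

**Lemma 4.1** (One site per round). *Suppose that a procedure submits at most $Q$ vectors in total, where $1\le Q<m$. Let $u\in\mathcal U$ be determined by its information at a moment when exactly $t<n$ rounds have been performed. With the convention $0/0=0$,*
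$$\mathbb E\,\frac{\|\Sigma_tu\|^2}{\|u\|^2}\le\frac{4n^2Q}{m-Q}.$$

*Proof.* Applying $D$ to a vector is equivalent to making one product with each $O_i$. Applying $D^*$ is equivalent to making one product with each $O_i^{\mathsf T}$. Between steps, the information $\mathcal F$ therefore specifies $O_i$ on a subspace $V_i$ of dimension at most $Q$, with image $V_i'$.

Given $\mathcal F$, the matrices are independent, and $O_i$ restricts to a uniformly distributed isometry $V_i^\perp\to(V_i')^\perp$. This follows by induction on the steps. Each step observes the matrices separately, and revealing an image or a preimage under a uniform isometry leaves a uniform isometry between the remaining complements.

Write $\Pi_V$ for the orthogonal projection onto $V$. Put $\tau=1/(m-Q)$ and
$$a_i=\mathbb E\|\Pi_{V_i'}e_i\|^2=\mathbb E\|\Pi_{V_i}e_{i-1}\|^2,\qquad1\le i\le n.$$
Let $y\perp V_i'$ be $\mathcal F$-measurable. Conditionally on $\mathcal F$, the vector $O_i^{\mathsf T}y$ is uniform on a sphere in $V_i^\perp$ and independent of $e_{i-1}$. Hence
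$$\mathbb E[(y,e_i)^2\mid\mathcal F]\le\tau\|y\|^2.\tag{4.3}$$
Summing over an orthonormal basis of $(V+V_i')\ominus V_i'$ shows that every $\mathcal F$-measurable subspace $V$ of dimension at most $d$ satisfies
$$\mathbb E\|\Pi_{V+V_i'}e_i\|^2\le a_i+d\tau.\tag{4.4}$$

A backward step adjoins one $\mathcal F$-measurable vector to $V_i'$, so it increases $a_i$ by at most $\tau$. In a round, the enlarged space $V_i$ is determined before any answer is seen. Apply (4.4) to this space with index $i-1$. For $i\ge2$, the new value of $a_i$ is then at most the old value of $a_{i-1}$ plus $Q\tau$. Induction on $t$ shows that, whenever exactly $t$ rounds have been performed,
$$a_i\le(2t+1)Q\tau\qquad(t<i\le n).$$

For $i>t$, split $u_i$ along $V'_{\min(i,n)}$ and its orthogonal complement. Recall that $e_i=e_n$ for $i\ge n$. The Cauchy–Schwarz inequality for the first part and (4.3) for the second give
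$$\mathbb E\,\frac{\sum_{i>t}(u_i,e_i)^2}{\|u\|^2}\le2\sum_{i=t+1}^na_i+2\tau\le4n^2Q\tau.\qquad\square$$

**Lemma 4.2** (Simulation). *Consider (3.4) with (4.1) and a query $(x,h,\delta)$. Let $u_x$ be the first component of $x$, and write $h=(u_h,v_h,w_h,z_h)$. One round of three vectors and four backward steps determine every part of the answer that does not involve $J$. They also determine $Du_x$, $D^*Du_x$ and $D^*Du_h$.*

*Proof.* First compute $D^*v_h$ and $D^*w_h$. These give $P^*h$, $W^*h$ and $(P^B)^*h$. In one round, apply $D$ to $u_x$, $u_h$ and $W^*h$. This decides feasibility and tangency, and gives $Ph$, $P^Bh$ and $A_xh$. Two further backward steps give $D^*Du_x$ and $D^*Du_h$. The other items are explicit by Proposition 3.1. $\square$

### 4.2 The Optimal Convergence Factor

**Theorem 4.1.** *Let $(K,C)$ be admissible, let $k\ge1$, and put $q=(\kappa-1)/(\kappa+1)$.*

1. *Under Assumption 2.1, for $x\in X$ there is a polynomial $E_k$ in $A_x$, of degree at most $k$ and without constant term, such that $\|E_kg-\Pi_xg\|\le2q^k\|\Pi_xg\|$ for all $g\in\mathcal E$.*
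2. *Let $K>1$. Consider any randomized algorithm that is given $g=\operatorname{grad}J(x^0)$ and makes $k$ queries. On some instance satisfying Assumption 2.1, its output $\hat g$ satisfies, with probability at least $9/10$,*
$$\|\hat g-\Pi_{x^0}g\|\ge\tfrac12q^{k+1}\|\Pi_{x^0}g\|.$$

*Proof.* For (1), take $E_k=A_x$ if $\kappa=1$. Otherwise, with the Chebyshev polynomial $T_k$, take
$$E_k=I-T_k\!\left(\frac{(\kappa^2+1)I-2A_x}{\kappa^2-1}\right)\Big/\,T_k\!\left(\frac{\kappa^2+1}{\kappa^2-1}\right).$$
The denominator is at least $q^{-k}/2$. The claim follows from (2.1) and Theorem 3.1.

For (2), use (3.4) and (4.1) with $n=k+1$. Take $x^0=0$, $g=(\mathbf e_0,0,0,0)$ and $J(x)=\frac12\|x+g\|^2$. Then $\Pi_{x^0}g=Wu$ with $u=H_\kappa^{-1}\mathbf e_0$, and $\|Wu\|^2=1/\kappa$.

Let $\Sigma$ act as $\Sigma_k$ on each factor of $\mathcal E$. From (4.2) and the identity $(\kappa^2-1)(1-q)^2=4q$, we obtain
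$$\|\Sigma Wu\|^2=\kappa^{-2}\sum_{i>k}(q^{2i}+q^{2i-1})=\frac{\kappa+1}{2\kappa}\,q^{2k+1}\|Wu\|^2.$$
Thus $\|\Sigma Wu\|\ge0.7\,q^{k+1}\|Wu\|$.

For large $m$, Lemmas 4.1 and 4.2 and Markov's inequality give $\|\Sigma\hat g\|\le0.1\,q^{k+1}\|\hat g\|$ with probability at least $9/10$. If $\|\hat g\|\le2\|Wu\|$, the triangle inequality gives the assertion. If not, the error exceeds $\|Wu\|$. Averaging over the matrices yields a fixed instance. $\square$

## 5 Limits of Algorithmic Design I: A Lower Bound for All Algorithms

Theorem 4.1 concerns a single gradient. An algorithm might still reuse its work, particularly when the tangent space is constant. We now construct an objective for which reuse saves at most a constant factor.

### 5.1 Construction of the Objective

Fix a smooth function $\psi$ with $0\le\psi'\le144$, such that $\psi=0$ on $(-\infty,1]$ and $\psi'=144$ on $[2,\infty)$. Put
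$$c_1=1+\max\{\|\psi''\|_\infty,\|\psi'''\|_\infty\}>144.$$
Fix also a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$.

Given $b\ge c_1$ and an integer $N\ge1$, set
$$s=\kappa\sqrt b,\qquad\ell=\lfloor s/12\rfloor\ge s/24,\qquad n=(2N+1)\ell.$$
We use (3.4) and (4.1) with $x^0=0$. The vectors
$$\phi_j=\ell^{-1/2}\sum_{i=2j\ell+1}^{(2j+1)\ell}\mathbf e_i,\qquad0\le j\le N,$$
are orthonormal. By (4.2), all numbers $(\phi_i,H_s^{-1}\phi_j)$ are nonnegative. Bernoulli's inequality gives
$$(\phi_{j-1},H_s^{-1}\phi_j)\ge\frac\ell s\,q_s^{3\ell}\ge\frac1{24}\Big(1-\frac{6\ell}s\Big)\ge\frac1{48}.\tag{5.1}$$
For a radius $r_*\ge1$ and $x=(u,v,w,z)$, define
$$\Psi(u)=144\,(u,\phi_0)+\chi(\|u\|^2/r_*^2)\sum_{j=1}^N\psi\big((u,\phi_j)\big),$$
$$F(x)=\tfrac12\|u\|^2+\tfrac{b-1}2\|Du\|^2+\tfrac b2\big(\|v\|^2+\|w\|^2+\|z\|^2\big)-\Psi(u).\tag{5.2}$$
Proposition 3.1 gives $F(Wu)=\frac12(H_su,u)-\Psi(u)$.

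**Lemma 5.1.** *There is a choice of $r_*$, depending only on $N$, with the following properties.*

1. *$F$ is coercive, $F(0)=0$ and $F\ge-144^2N$. Its Hessian is bounded by $2b$ and is $c_1$-Lipschitz.*
2. *If $Wu$ is $1$-stationary for $F$, then $\|u\|<r_*$ and $(u,\phi_N)\ge2$.*

*Proof.* We have
$$F(x)\ge\tfrac12\|x\|^2-144\sqrt{N+1}\,\|x\|\ge-144^2N.$$
The sum in $\Psi$ is bounded by $144\sqrt N\|u\|$, and its gradient by $144\sqrt N$. By orthonormality, its second and third derivatives have norm at most $c_1-1$. The $k$th derivative of the cutoff is $O(r_*^{-k})$ for $k\le3$, and it vanishes for $\|u\|>2r_*$.

By the product rule, $\|\operatorname{grad}\Psi\|$ is bounded in terms of $N$ alone. The second and third derivatives of $\Psi$ have norm at most $c_1-1+O(\sqrt N/r_*)$. Choose $r_*$ so that these two norms are at most $c_1$ and $r_*>1+\sup\|\operatorname{grad}\Psi\|$. The quadratic part of $F$ has Hessian between $I$ and $bI$, so (1) follows.

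For (2), stationarity and $W^*W\le H_s$ imply
$$|(H_su-\operatorname{grad}\Psi(u),h)|\le\|Wh\|\le(H_sh,h)^{1/2}\qquad(h\in\mathcal U).$$
Taking $h=u$ and using $H_s\ge I$ gives $\|u\|\le1+\sup\|\operatorname{grad}\Psi\|<r_*$. Hence
$$\operatorname{grad}\Psi(u)=\sum_{j=0}^N\lambda_j\phi_j,\qquad\lambda_0=144,\quad\lambda_j=\psi'\big((u,\phi_j)\big)\ge0\ \ (j\ge1).$$
Now take $h=H_s^{-1}\phi_j$, for which $(H_sh,h)\le1$. By (5.1),
$$(u,\phi_j)\ge\lambda_{j-1}/48-1.$$
Thus $\lambda_{j-1}=144$ implies $(u,\phi_j)\ge2$ and $\lambda_j=144$. Induction completes the proof. $\square$

### 5.2 Complexity Analysis

**Lemma 5.2.** *If $m$ is sufficiently large in terms of $N$ and $\ell$, every randomized algorithm making at most $N\ell$ queries fails, with probability at least $9/10$, to return a $1$-stationary point of $F$. The probability includes the choice of the matrices.*

*Proof.* We may assume that exactly $N\ell$ queries are made. We run the algorithm inside a procedure with $N$ phases of $2\ell$ rounds each. Round $t$ always includes the argument $\mathbf e_{t-1}$, and so reveals $\mathbf e_t$.

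The first $\ell$ rounds of phase $j$ do nothing else. After them, $\phi_0,\dots,\phi_{j-1}$ are known. Each of the remaining $\ell$ rounds serves one query as in Lemma 4.2. In these answers $F$ is replaced by $F_j$, obtained by deleting the terms with $\phi_j,\dots,\phi_N$. The procedure can compute the answers, and it submits at most $9N\ell$ vectors.

Consider the first component $u$ of a query point or of the output, and let $t$ be the number of rounds completed when it is chosen. Then $t\le2N\ell<n$. For large $m$, Lemma 4.1 and a union bound show that, with probability at least $9/10$, all $N\ell+1$ such vectors satisfy
$$\|\Sigma_tu\|\le\|u\|/(3r_*).$$

Assume this event. For a query in phase $j$ we have $t<2j\ell$, so $\phi_j,\dots,\phi_N\in\operatorname{Ran}\Sigma_t$. Either $\|u\|>2r_*$, or $|(u,\phi_i)|\le2/3$ for all $i\ge j$. In both cases $F_j=F$ near the query point. By induction on the queries, the simulated run coincides with the true run.

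For the output, $t=2N\ell$ and $\phi_N\in\operatorname{Ran}\Sigma_t$. Hence $\|u\|>2r_*$ or $(u,\phi_N)\le2/3$. Lemma 5.1(2) excludes stationarity. $\square$

**Theorem 5.1** (Lower bound). *There is an absolute constant $c_0>0$ with the following property. Let $(K,C)$ be admissible, and let $\beta,\Delta,\varepsilon>0$ and $\rho\in(0,\infty]$ satisfy $\varepsilon^2\le c_0\mu\Delta$. Suppose that a randomized algorithm makes at most*
$$c_0\,\kappa\,\frac{\sqrt{\beta\mu}\,\Delta}{\varepsilon^2}=c_0\,\kappa\,\Delta\min\Big\{\frac\beta{\varepsilon^2},\ \frac{\beta^{1/2}\rho^{1/4}}{\varepsilon^{7/4}}\Big\}$$
*queries. Then there is an instance on which it fails to return an $\varepsilon$-stationary point with probability at least $9/10$. This instance has gap at most $\Delta$ and satisfies Assumptions 2.1 and 2.2 with $r_0=\infty$. Its manifold is linear, $P_x$ is constant, $L_x=CI$, and $J$ is smooth.*

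*Proof.* Put $c_0=(8\cdot144^2c_1)^{-1}$, and set
$$\lambda=\frac\mu{2c_1},\qquad b=\frac{c_1\beta}\mu,\qquad N=\Big\lfloor\frac{\lambda\Delta}{144^2\varepsilon^2}\Big\rfloor,\qquad J(x)=\frac{\varepsilon^2}\lambda F\Big(\frac{\lambda x}\varepsilon\Big).$$
Then $b\ge c_1$ and $N\ge1$. By Lemma 5.1, $J(0)=0$ and $J\ge-\Delta$. Its Hessian is bounded by $2b\lambda=\beta$ and has Lipschitz constant at most $c_1\lambda^2/\varepsilon\le\rho$. Since $R_x^B(v)=x+v$, Assumption 2.2 holds.

A point $x$ is $\varepsilon$-stationary for $J$ exactly when $\lambda x/\varepsilon$ is $1$-stationary for $F$. Finally,
$$N\ge2c_0\mu\Delta/\varepsilon^2,\qquad\ell\ge\tfrac12\kappa\sqrt{\beta/\mu}.$$
Apply Lemma 5.2 and average over the matrices. $\square$

**Remark 5.1** (Higher derivatives). If $\kappa\ge\sqrt2$, the theorem holds with a smaller $c_0$ even when a query returns all derivatives of $J$ as complete multilinear maps. Delete the term $\|Du\|^2$ from (5.2) and use $s^2=1+b(\kappa^2-1)$. Then $s\ge\max\{12,\kappa,\kappa\sqrt{b/2}\}$, so the proofs apply, and the procedure in Lemma 5.2 knows $F_j$ completely.

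## 6 Limits of Algorithmic Design II: An Optimal Method and the Line Search

### 6.1 Algorithm Design

At $x\in X$, let $E=\frac34E_{\lceil\kappa\rceil}$, with $E_k$ from Theorem 4.1. Since $2q^{\lceil\kappa\rceil}\le2e^{-2}<1/3$, this self-adjoint operator satisfies
$$\tfrac12\Pi_x\le E\le\Pi_x.\tag{6.1}$$
One application costs $\lceil\kappa\rceil$ queries.

Set $r=\varepsilon/(28\mu)$ and $k=\lceil\sqrt{5\beta/\mu}\,\rceil$. Let $\varphi$ be the Fejér polynomial of degree $k$ defined by
$$\varphi(5\beta\sin^2\vartheta)=\frac{\sin^2((k+1)\vartheta)}{(k+1)^2\sin^2\vartheta}.$$
Then $\varphi(0)=1$. For $\lambda\in[0,5\beta]$, we have $0\le\varphi(\lambda)\le1$ and $\lambda\varphi(\lambda)\le\mu$.

**Algorithm 1** (A Chebyshev-preconditioned feasible method). Start from $x=x^0$ and repeat the following steps.

1. Put $g=E\operatorname{grad}J(x)$ and $H=E(\operatorname{Hess}J(x)+\pi_x)E+4\mu I$.
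2. Compute $\mathcal K=\operatorname{span}\{g,Hg,\dots,H^kg\}$ and the compression $H_{\mathcal K}$ of $H$ to $\mathcal K$.
3. Find a minimizer $p$ of $m_x(p)=(g,p)+\frac12(Hp,p)$ over $p\in\mathcal K$ with $\|p\|\le r$.
4. If $\|p\|=r$, replace $x$ by $R_x^B(Ep)$. Otherwise return $R_x^B(Ep')$, where $p'=p-\varphi(H_{\mathcal K})p$.

### 6.2 Complexity Analysis for Algorithm 1

**Theorem 6.1** (Matching upper bound). *Suppose that Assumptions 2.1 and 2.2 hold, the gap is at most $\Delta$, $\varepsilon<28\mu r_0$, and $\varepsilon^2\le\mu\Delta$. Then all iterates of Algorithm 1 lie in $X$. It returns an $\varepsilon$-stationary point of $X$ after $O(\kappa\sqrt{\beta\mu}\,\Delta/\varepsilon^2)$ queries.*

*Proof.* Fix $x\in X$ and put $f(p)=J_x^B(Ep)$ for $\|p\|\le r$. Its gradient and Hessian at zero are $g$ and $H-4\mu I$. On this ball, its Hessian differs from the latter by at most $\min\{2\beta,\rho r\}\le2\mu$. Hence
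$$f(p)-f(0)\le m_x(p)-\mu\|p\|^2,\qquad\|\operatorname{grad}f(p)-g-Hp\|\le6\mu\|p\|.\tag{6.2}$$
The minimizer satisfies $m_x(p)\le0$, so a boundary step decreases $J$ by at least $\mu r^2$. There are therefore at most $1+784\mu\Delta/\varepsilon^2$ iterations. Each uses $O(k\kappa)$ queries.

In the last iteration the minimizer is interior. Thus $0\le H_{\mathcal K}\le5\beta I$ and $g=-H_{\mathcal K}p$. Since $0\le\varphi\le1$, we obtain $\|p'\|\le r$ and $m_x(p')\le0$. By (6.2), the output lies in $X$.

Because $\varphi(0)=1$, the vector $p'$ lies in $\operatorname{span}\{g,\dots,H^{k-1}g\}$. Hence $Hp'=H_{\mathcal K}p'$, and
$$\|g+Hp'\|=\|H_{\mathcal K}\varphi(H_{\mathcal K})p\|\le\mu r.$$
Now (6.2) gives $\|\operatorname{grad}f(p')\|\le7\mu r=\varepsilon/4$. By (6.1), $\|\operatorname{grad}J_x^B(Ep')\|\le\varepsilon/2$. The last condition of Assumption 2.2 finishes the proof. $\square$

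### 6.3 The Projection-Induced Line Search

The line search of [1] performs better than its analysis indicates, but no monotone step-size rule makes it optimal.

**Theorem 6.2.** *Let $(K,C)$ be admissible.*

1. *Under Assumptions 2.1 and 2.2, with gap at most $\Delta$ and $\varepsilon$ sufficiently small, Armijo backtracking along $-G_x$ as in [1] reaches an $\varepsilon$-stationary point in $O(\kappa^2\beta\Delta/\varepsilon^2)$ iterations. The constant depends only on the backtracking parameters.*
2. *Let $\kappa\ge2$ and $8\varepsilon^2\le\beta\Delta$. There is an instance with $\mathcal E=\mathbb R^6$, $\mathcal Y=\mathbb R$, convex $J$ and gap at most $\Delta$, satisfying both assumptions with $\rho=r_0=\infty$, with the following property. Every sequence $x^{j+1}=R^B_{x^j}(-\alpha_jG_{x^j})$ along which $J$ does not increase satisfies*
$$\|\operatorname{grad}J^B(x^j)\|\ge2\varepsilon\qquad\text{for all }j\le j_*:=\frac{\kappa^2\beta\Delta}{128\,\varepsilon^2}.$$

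*Proof.* For (1), put $g=\operatorname{grad}J^B(x)$, so that $G_x=A_xg$. By (2.1) and Theorem 3.1, $(G_x,g)$ is at least $\|g\|^2$ and at least $\|G_x\|^2/\kappa^2$. Thus $(G_x,g)\ge\|G_x\|\|g\|/\kappa$.

If $\|g\|>\varepsilon$, the slope along the unit search direction is therefore at most $-\varepsilon/\kappa$. The second derivative is at most $\beta$. For small $\varepsilon$, backtracking accepts a step of length $\Omega(\varepsilon/(\kappa\beta))$ and gains $\Omega(\varepsilon^2/(\kappa^2\beta))$.

For (2), start from (3.4) with $\mathcal U=\mathbb R^3$ and $Du=u_1$. The eigenvalues of $WW^*$ on $\mathcal M^B$ are $\kappa^2,1,1$. Choose orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^2$ on $\mathcal M^B$ in which $e_*=(1,0)$ is the top eigenvector. Extend $t$ and $y$ to $\mathcal E$ by orthogonal projection.

Put $t_*=\Delta/(4\varepsilon)$. Choose a coercive $C^2$ function $f$ with $0\le f''\le\beta$, such that $f(t)=-2\varepsilon t$ for $t\le t_*$ and $\inf f\ge-\Delta/2-3\varepsilon^2/\beta$. Let
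$$J(x)=f(t)+\tfrac\beta2(\|x\|^2-t^2),\qquad x^0=(0,y^0),\quad\|y^0\|=\varepsilon/\beta.$$
The gap is at most $\Delta$. For $t\le t_*$, the Riemannian gradient is $g=(-2\varepsilon,\beta y)$.

We now turn the projection into the extremal position for Kantorovich's inequality. Let $y^\perp$ be the rotation of $y$ by a right angle, and put
$$a=\frac{(-2\varepsilon,\beta y)}{\|(-2\varepsilon,\beta y)\|},\qquad a^\perp=\frac{(0,y^\perp)}{\|y\|},\qquad e=\cos\vartheta\,a+\sin\vartheta\,a^\perp.$$
Here $\vartheta\in[0,\arctan\kappa]$ depends continuously on $\|y\|$. It vanishes at $y=0$ and equals $\arctan\kappa$ for $\|y\|\ge2^{-j_*}\|y^0\|$. The unit vector $e$ is continuous in $x$, and $(e,e_*)<0$. Hence the reflection $U_x$ in $(e-e_*)^\perp$ is continuous.

Set $P_x=U_xPU_x$. Since $e-e_*\in\mathcal M^B$, we have $U_x\mathcal M=\mathcal M$ and $BU_x=B$. Assumption 2.1 is therefore preserved, and $A_x=I+(\kappa^2-1)e\otimes e$ on $\mathcal M^B$.

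Suppose that $t\le t_*$ and $\|y\|\ge2^{-j_*}\|y^0\|$. Then $G_x$ is a positive multiple of $a+\tau a^\perp$, where
$$\tau=\frac{\kappa^2-1}{2\kappa}\ge\frac{3\kappa}8\ge\frac34.$$
For $x^+=x-\alpha(a+\tau a^\perp)$, convexity of $f$ gives
$$J(x^+)\ge J(x)-\alpha\|g\|+\tfrac\beta2\alpha^2\tau^2.$$
Monotonicity forces $0\le\alpha\le2\|g\|/(\beta\tau^2)$. Therefore
$$t^+-t=\frac{2\varepsilon\alpha}{\|g\|}\le\frac{4\varepsilon}{\beta\tau^2}\le\frac{t_*}{j_*}.$$
In the $y$-plane, the search direction has tangential component $\tau$ and radial component at most $1$. Thus $\|y^+\|\ge\tau(1+\tau^2)^{-1/2}\|y\|\ge\|y\|/2$. By induction, both conditions on $(t,y)$ persist for $j\le j_*$. They imply $\|g\|\ge2\varepsilon$. $\square$

## 7 The Effect of Curvature

The constant $\beta$ depends on the geometry of $\mathcal M^B$. We now express it through the original data and show that the resulting dependence on $K$ and $C$ is sharp. Put $\Gamma=\sqrt{\kappa/C}$. Since $\kappa\ge K\ge C$, we have $\Gamma\ge1$.

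**Assumption 7.1.** *There are $\sigma,K_2,\beta_1>0$ and $\beta_2\ge0$ such that $\|D^2R_x(\xi)\|\le K_2$ for $x\in X$ and $\|\xi\|\le\sigma$. Within distance $\sigma$ of $X$, we have $\|\operatorname{grad}J\|\le\beta_1$ and $\|\operatorname{Hess}J\|\le\beta_2$.*

**Lemma 7.1.** *Assumptions 2.1 and 7.1 imply Assumption 2.2 with $\rho=\infty$, $\beta=2\beta_2+4\Gamma\beta_1K_2$, and a radius $r_0>0$ depending only on $K,C,K_2,\sigma$.*

*Proof.* In this proof, implied constants may depend on $K,C,K_2,\sigma$. By [1, Theorems 5.1 and 5.2] and their proofs, $\delta_x$ is $C^2$ on a ball whose radius depends only on these constants, and $\|\delta_x(v)\|=O(\|v\|)$. Put $\xi(v)=v-P_xB^*\delta_x(v)$. Then $DR_x(\xi)=I+O(\|v\|)$.

Differentiate $BR_x(\xi(v))=c$ in a direction $h\in T_x\mathcal M^B$. Since $Bh=0$, this gives
$$\big(L_x+O(\|v\|)\big)D\delta_x(v)[h]=O(\|v\|\|h\|).$$
Hence $D\xi$ and $DR_x^B$ both equal $I+O(\|v\|)$. A second differentiation gives
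$$D^2R_x^B(v)=\big(I-P_xB^*L_x^{-1}B+O(\|v\|)\big)\,D^2R_x(\xi)[D\xi\,\cdot,D\xi\,\cdot].$$
By Theorem 3.1, $\|I-P_xB^*L_x^{-1}B\|\le1+\sqrt2\,\Gamma$. On a sufficiently small ball we therefore have $\|R_x^B(v)-x\|\le\sigma$ and
$$\|D^2R_x^B(v)\|\le4\Gamma K_2,\qquad\tfrac12\|h\|\le\|DR_x^B(v)h\|\le\sqrt2\,\|h\|.$$
The chain rule gives the stated value of $\beta$.

For $0\le t\le1$, the operators $DR_x^B(tv)$ are uniformly bounded below, and the one at $t=0$ is onto. By the method of continuity in local trivializations, each maps onto the corresponding tangent space of $\mathcal M^B$. Their inverses have norm at most $2$, which gives the last condition of Assumption 2.2. $\square$

For small $\varepsilon$, Algorithm 1 thus uses $O(\kappa(\beta_2+\Gamma\beta_1K_2)\Delta/\varepsilon^2)$ queries. The curvature term cannot be improved.

**Theorem 7.1.** *Let $K>1$ and $0<C<(K+1)/2$. There is $d=d(K,C)>0$ with the following property. Consider the instances that satisfy Assumptions 2.1 and 7.1 with $\beta_2=0$ and have gap at most $\Delta$, where $0<\Delta\le d\beta_1/K_2$. For all sufficiently small $\varepsilon$, the number of queries needed to find an $\varepsilon$-stationary point in $X$ with probability at least $1/2$ on each of them is*
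$$\Theta\big(\kappa^{3/2}C^{-1/2}\,\beta_1K_2\,\Delta/\varepsilon^2\big).$$

*Proof.* Only the lower bound remains. Choose an admissible pair $(K',C')$ with $K'<K$, $C<C'\le2C$ and $\kappa'\ge\kappa/2$. In this proof $\omega,\eta,\nu,\theta$ refer to that pair. By (3.3), $\Gamma':=\sqrt{1+\nu^2}\ge\Gamma/3$.

Take the random instance $(\mathcal E_0,\mathcal M_0,P_0,B_0,J_0)$ from the proof of Theorem 5.1. Use the pair $(K',C')$, gap $\Delta$, tolerance $2\varepsilon$, $\rho=\infty$ and $\beta=\Gamma'\beta_1K_2/13$. Since $J_0\ge-\Delta$ and $\|\operatorname{Hess}J_0\|\le\beta$ on $\mathcal E_0$, we have $\|\operatorname{grad}J_0\|^2\le2\beta(J_0+\Delta)$.

Choose a smooth $\zeta$ with $0\le\zeta'\le1$ and $|\zeta''|\le2/\Delta$, such that $\zeta(t)=t$ for $t\le\Delta$ and $\zeta$ is constant for $t\ge2\Delta$. Then $f=\zeta(J_0)/(\Gamma'\beta_1)$ satisfies
$$\|\operatorname{Hess}f\|\le\frac{13\beta}{\Gamma'\beta_1}=K_2,\qquad\|\operatorname{grad}f\|^2\le\frac{6\beta\Delta}{(\Gamma'\beta_1)^2}\le d.$$
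On $\mathcal E=\mathcal E_0\times\mathbb R^3$, with $c=0$ and $x^0=0$, define
$$\begin{aligned}
\mathcal M&=\{(y,a):y\in\mathcal M_0,\ a_1=f(y),\ a_3=0\},\\
B(y,a)&=\big(B_0y,\ \theta(-\nu a_1+a_2+\eta a_3)\big),\\
P_{(y,a)}(h,b)&=\big(P_0h,\ (\operatorname{grad}f(y),P_0h),\ b_2+\omega b_3,\ 0\big),\\
R_{(y,a)}(h,b)&=\big(y+h,\ f(y+h),\ a_2+b_2,\ 0\big).
\end{aligned}$$
Then $BB^*=I$, $\|P_x\|\le K'\sqrt{1+d}$ and $\|D^2R_x\|\le K_2$. Moreover,
$$L_x(\delta,\delta')=\big(C'\delta,\ C'\delta'-\theta\nu(\operatorname{grad}f(y),P_0B_0^*\delta)\big).$$
The off-diagonal block has norm at most $C'\nu\sqrt d$. Choose $d$ so small that Assumption 2.1 holds with $(K,C)$ and that $1+\Gamma'^2d\le4$.

The feasible set is $\{(y,f(y),\nu f(y),0):y\in\mathcal M_0^{B_0}\}$. The linear functional $\beta_1(a_1+\nu a_2)/\Gamma'$ has norm $\beta_1$ and equals $\zeta(J_0(y))$ on this set. Its sublevel set $X$ corresponds to $J_0(y)\le0$, and so lies in a ball independent of the random matrices.

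Let $J$ be this functional plus $\max\{0,\|x\|^2-r_1^2\}^3$, where $r_1$ is so large that the added term vanishes within distance $\sigma$ of that ball. Then $J$ is coercive, $X$ is unchanged, the gap is at most $\Delta$, and Assumption 7.1 holds with $\beta_2=0$.

The parametrization of $\mathcal M^B$ by $y$ has derivative of norm at most $2$. An $\varepsilon$-stationary point in $X$ therefore yields a $2\varepsilon$-stationary point of $J_0$.

It remains to compare the oracles. The first component of the retraction equation forces the correction in the first factor of $\mathcal Y$ to vanish. Hence
$$R_x^B(h,b)=(y+h,\ f(y+h),\ \nu f(y+h),\ 0).$$
The definition of $\pi_x$ gives
$$\pi_x(h,b)=\big(\operatorname{grad}J(x),(0,1,\nu,0)\big)\,\big(P_0^*\operatorname{Hess}f(y)P_0h,\ 0\big).$$
Also, $L_x$ is triangular with scalar diagonal blocks, and $J$ does not depend on the random matrices. Each query can thus be answered with an absolutely bounded number of queries to the original instance. Theorem 5.1 gives the lower bound $\Omega(\kappa'\beta\Delta/\varepsilon^2)=\Omega(\kappa\Gamma\beta_1K_2\Delta/\varepsilon^2)$. $\square$

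For $K\ge2$, the factor $\kappa^{3/2}C^{-1/2}$ is of order $K^3/C^2$.

## 8 Conclusions

The number $\kappa=1+(K^2-1)/(2C)$ is the largest possible norm of the projection $P_x^B$. It also determines the best convergence factor for the Riesz problem. Under the stated smoothness assumptions and for small tolerances, it is the factor by which the dimension-free complexity exceeds the unconstrained one. The factor $K_B^4$ implicit in [1] improves to $\kappa^2$ for the same line search and to $\kappa$ for a different method, and neither order can be lowered in the worst case. The optimal complexity for a fixed finite number of linear constraints is not determined here.
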